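# Affine Schemata with End Tests and Linear Temporal Logic: When Is There a Way Back?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravantinos, Caferra and Peltier showed that LTL and sequential propositional schemata, whose indices are built with the successor, translate into each other in polynomial time. We replace the successor by any fixed finite set $F$ of maps $x\mapsto ax+c$. Our schemata have one parameter $\mathsf n$ and no nested iteration, and they may test whether an index is below $\mathsf n$. We prove that their satisfiability is PSPACE-complete, EXPSPACE-complete or undecidable, according to an effective criterion on $F$. A polynomial translation into LTL exists only in the first case. Undecidability does not need a grid. The maps $2x,4x+1$ and the maps $2x,6x+1$ define isomorphic forests on $\mathbb N$, whose monadic theory is decidable. Yet the problem is EXPSPACE-complete for the first pair and undecidable for the second.

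## 1 Introduction

A propositional schema, such as $p_0\wedge\bigwedge_{\mathsf i=0}^{\mathsf n-1}(p_{\mathsf i}\Rightarrow p_{\mathsf i+1})\wedge\neg p_{\mathsf n}$, describes one propositional formula for each value of $\mathsf n$. In [ACP11a], the *sequential* schemata (SPS) are translated into LTL and back. Schemata speak of finite segments of time, whereas LTL speaks of infinite time. The two are reconciled by a variable "$t<\mathsf n$" that marks the segment. For the successor, therefore, it makes no difference to complexity whether time has an end.

The general syntax of [ACP11a] allows other ways of moving forward. For instance, $2\mathsf i$ and $2\mathsf i+1$ index the children of a node in a heap. We ask for which affine steps the translation into LTL survives, and whether stopping time at $\mathsf n$ remains harmless.

We answer the first question for every finite set $F$ of such steps, for non-nested schemata with tests $e<\mathsf n$ (Theorem 5 and Corollary 24). The answer to the second is negative. If the maps have disjoint ranges, infinite time is a forest, and Rabin's theorem decides all its monadic properties. Nevertheless, two multiplicatively independent slopes make the finite problem undecidable (Theorem 23). The boundary that $\mathsf n$ cuts through the forest is by itself enough to run a counter machine.

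The closest earlier work is [ACP11b]. It proves decidability for bound-linear schemata, where bound variables have coefficient $0$ or $\pm1$. It proves undecidability when doubling is combined with the successor, a combination already studied for monadic logic in [ER66]. Section 4 adapts that phenomenon to arbitrary coefficients, using a layout familiar from hyperbolic tilings [Rob78]. Those results leave open the case where a dilation is present and no translation can be derived. It contains our EXPSPACE case and our undecidable forests.

Constraints along affine progressions also define the multiplicative subshifts of [KPS12, BHLL24], which are studied there for their dimensions. Multiplicative independence of slopes is an obstruction to the recognizability of orbits of affine maps [KLR10]. The use of incommensurable lengths to store counters appears for timed automata in [Mil00]. There the comparisons are exact. Ours are only approximate, and the main difficulty is to make a schema certify that no error has occurred.

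Section 2 gives the definitions and the classification. Section 3 treats the decidable cases, and Sections 4 and 5 the undecidable ones. Section 6 compares finite and infinite time, and Section 7 concludes.

## 2 Definitions and notations

A *map* is a function $f(x)=ax+c$ with integers $a\ge1$ and $c$. Its *slope* is $|f|=a$, its *constant* is $c$, and its *range* is $f(\mathbb Z)$. We write $fg$ for $f\circ g$. A word $w\in H^*$ over a set $H$ of maps denotes a map, and the empty word $\varepsilon$ denotes the identity. Two integers $a,b\geq2$ are *independent* if $a^k=b^l$ implies $k=l=0$.

### 2.1 Schemata

An *index set* is a finite nonempty set $F$ of maps with nonnegative constants, not containing the identity. It is fixed, and not part of the input.

**Definition 1.** An *atom* is an indexed proposition $p_e$ or an *end test* $e<\mathsf n$. An *$F$-schema* is a Boolean combination of:

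- atoms whose index $e$ is $k$ or $w(\mathsf n)$, with $k\in\mathbb N$ and $w\in F^*$;
- iterations $\bigwedge_{\mathsf i=0}^{\mathsf n-1}\psi$, where $\psi$ is a Boolean combination of atoms with indices $w(\mathsf i)$, $w\in F^*$.

Numbers are written in unary and words letter by letter. Iterated disjunctions are abbreviations. The schema is *satisfiable* if, for some value $n\in\mathbb N$ of $\mathsf n$, the resulting propositional formula is satisfiable. We call this problem $\mathrm{Sat}(F)$.

**Remark 2.** End tests are the counterpart of the variable "$t<\mathsf n$" of [ACP11a]. If $F$ consists of translations, we can replace $e<\mathsf n$ by $\mathit{in}_e$ and add
$$\textstyle\bigwedge_{\mathsf i=0}^{\mathsf n-1}\mathit{in}_{\mathsf i}\wedge\neg \mathit{in}_{\mathsf n}\wedge\dots\wedge\neg \mathit{in}_{\mathsf n+K},$$
where $K$ bounds the numbers in the schema. This gives an SPS of polynomial size. For any $F$ and $n\geq1$, tests can be expressed in the general syntax of [ACP11a] by $\bigwedge_{\mathsf i=0}^{\mathsf n-1}(\mathit{in}_{\mathsf i}\wedge\neg \mathit{in}_{\mathsf n+\mathsf i}\wedge\dots\wedge\neg \mathit{in}_{K\mathsf n+\mathsf i})$, with $K$ large enough.

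A variable ranging over a finite set stands for a tuple of propositional variables.

### 2.2 Three kinds of index sets

**Definition 3.** A *basis* of $F$ is a finite set $H$ of maps such that:

- their ranges are pairwise disjoint;
- their slopes are powers of one integer $q\geq 2$ (the power $q^0$ is allowed);
- every element of $F$ is denoted by a word over $H$.

$F$ is *linear* if it has a basis with one element, *branching* if it has a basis but is not linear, and *wild* if it has no basis.

In a basis with at least two elements, all slopes are at least 2, because a translation has range $\mathbb Z$.

**Example 4.** The sets $\{x+1\}$ and $\{4x+3,8x+7\}$ are linear, the latter with basis $\{2x+1\}$. The sets $\{2x,4x+1\}$ and $\{2x,4x+2\}$ are branching, the latter with basis $\{2x,2x+1\}$. The sets $\{2x,4x+4\}$, $\{2x,3x\}$ and $\{2x,6x+1\}$ are wild.

**Theorem 5.** *For every index set $F$, the problem $\mathrm{Sat}(F)$ is PSPACE-complete if $F$ is linear, EXPSPACE-complete if $F$ is branching, and undecidable if $F$ is wild. The kind of $F$ is computable from $F$.*

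We start with two elementary facts.

**Lemma 6.** *Let $H$ be a finite set of maps of slope at least 2.*

1. *If their constants lie in $[0,C]$, then every $w\in H^*$ has the form $w(x)=|w|(x+\theta_w)$ with $0\le\theta_w\le C$.*
2. *Let $x_H$ be the least natural number such that $h(x)>x$ for all $h\in H$ and $x\ge x_H$. If the ranges are pairwise disjoint, then distinct words take distinct values at every integer $x\geq x_H$.*

*Proof.* For 1, use induction and $\theta_{wh}=(h(0)+\theta_w)/|h|$. For 2, cancel the common leftmost letters of the two words. Then either the leftmost letters differ, and so have disjoint ranges, or one word is empty and the other increases $x$. ∎

Suppose that the slopes in $H$ are powers of $q$, and that distinct $f,g\in H$ have intersecting ranges, with $|f|\le|g|$. Then $f^{-1}g$ has integer coefficients and is not the identity. Replacing $g$ by $f^{-1}g$ is called a *reduction*. This is the usual Nielsen reduction, as in the defect theorem [Lot83].

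**Lemma 7.** *Given $F$, one can effectively find one of the following:*

- *(a) a basis of $F$;*
- *(b) two maps of $F$ with independent slopes;*
- *(c) a possibly empty sequence of reductions from $F$ to a set containing a nonzero translation and a map of slope at least 2.*

*If $F$ has a basis, then it is linear iff its elements commute.*

*Proof.* If all slopes are 1, then $\{x+1\}$ is a basis. Otherwise, if (b) fails, all slopes are powers of one integer. Apply reductions as long as this is possible and no translation is present. Each reduction decreases the product of the slopes, keeps a map of slope at least 2, and keeps $F$ generated by the current set. We thus end in (a) or (c).

The elements of a linear set commute. Conversely, let $H$ be a basis with at least two elements. By Lemma 6, commuting maps of $F$ are commuting words over $H$. Pairwise commuting words are powers of a single word [Lot83], and this word forms a basis. ∎

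## 3 Deciding schemata that have a basis

If $F$ consists of translations, then $\mathrm{Sat}(F)$ is in PSPACE. This follows from Remark 2 and the PSPACE bound of [ACP11a] for SPS with unary numbers. We now fix a basis $H=\{h_1,\dots,h_r\}$ whose slopes are at least 2.

### 3.1 Summarizing a subtree

Let $X=\{x\in\mathbb N:x\ge x_H\}$. The *children* of $x\in X$ are the points $h_j(x)$, and its *cone* is $\{w(x):w\in H^*\}$. A *root* is a point of $X$ that is nobody's child. By Lemma 6, every cone is a full $r$-ary tree, and $X$ is the disjoint union of the cones of the roots.

Let $s$ be an $F$-schema. We detach from each iteration its terms with $\mathsf i<x_H$, and we rewrite the remaining words over $H$. Let $B\geq x_H$ bound all constant indices of the result. The number $B$ is at most exponential in the size of $s$. If $r=1$ it is polynomial. Indeed, $h_1$ then has a nonnegative constant, so either $x_H=0$, or $x_H=1$ and $h_1(0)=0$.

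For $n>B$, the tests outside iterations have known values. We guess truth values, making $s$ true, for the iterations and for the other atoms outside them. It remains to satisfy
$$L\wedge L'\wedge\bigwedge_{x_H\le x<n}\psi(x)\ \wedge\ \bigwedge_{\iota\in J}\ \bigvee_{x_H\le x<n}\psi_\iota(x).\tag{1}$$
Here $L$ is a consistent set of literals with indices at most $B$, and $L'$ is a set of literals with indices $w(n)$. We treat the remaining tests as occurrences of a variable $\mathit{in}$ that must be true exactly below $n$.

Let $W$ consist of $\varepsilon$ and all factors of the words in (1). The *view* of an assignment at $x$ is the set $\lambda$ of pairs $(p,w)$, $w\in W$, such that $p_{w(x)}$ is true. A *record* is a pair $(\lambda,I)$ with $I\subseteq J$. Records have polynomial size.

Consider the assignments on the cone of $x$ that interpret $\mathit{in}$ correctly, satisfy $\psi$ at all points below $n$, and satisfy $L'$ if $n$ is in the cone. Each yields a record: $\lambda$ is its view at $x$, and $I$ is the set of $\iota$ such that $\psi_\iota$ holds at some point of the cone below $n$. Let $S_n(x)$ be the set of these records.

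For $x>n$, this is the set $S_>$ of all $(\lambda,\emptyset)$ such that $\lambda$ contains no pair $(\mathit{in},w)$. For $x=n$, it is the subset $S_=$ of those satisfying $L'$. For $x<n$, the cone consists of $x$ and the disjoint cones of its children, so
$$S_n(x)=\Phi\big(S_n(h_1(x)),\dots,S_n(h_r(x))\big).\tag{2}$$
The operator $\Phi$ depends on neither $x$ nor $n$. It collects the records $(\lambda,I)$ for which there are records $(\lambda_j,I_j)$ in its arguments such that:

- $\lambda$ contains $(\mathit{in},\varepsilon)$ and satisfies $\psi$;
- $(p,wh_j)\in\lambda$ iff $(p,w)\in\lambda_j$, whenever $wh_j\in W$;
- $I$ is the union of the $I_j$ and of $\{\iota:\lambda\text{ satisfies }\psi_\iota\}$.

To account for $L$, when we apply (2) at a point $x\le B$ we discard the records violating a literal of index $x$. Then (1) is satisfiable iff one can choose a record at every root $x\le n$ so that the sets $I$ cover $J$.

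### 3.2 The linear case

**Proposition 8.** *If $F$ is linear, then $\mathrm{Sat}(F)$ is in PSPACE.*

*Proof.* Let $H=\{h\}$. A *path* of length $t$ is a sequence of $t+1$ records, each obtained from the previous one as in the definition of $\Phi$. Thus $\Phi^t(S)$ is the set of ends of paths of length $t$ from $S$.

Choose a polynomially large $B'>B$ such that $[y,h(y-1)]$ contains more than $\#J+1$ roots whenever $y>B'$. Values $n\le h(B')$ are tested directly.

For larger $n$, put $n_t=\lceil h^{-t}(n)\rceil$. Let $T\ge1$ be least such that $m=n_T\le h(B')$. Then $m>B'$. For $1\le t\le T$, the interval $[n_t,n_{t-1})$ contains $[n_t,h(n_t-1)]$. On it, $S_n$ equals $\Phi^t(S_>)$, except that $S_n(n_t)=\Phi^t(S_=)$ if $h^t(n_t)=n$.

Let $v\le T$ be greatest such that $h^v(n_v)=n$. The points $n_t$ with $t<v$ are not roots, and $n_v$ is a root if $v<T$. Every triple $(m,T,v)$ with $B'<m\le h(B')$, $T\geq1$ and $0\le v\le T$ arises. Indeed, take $n=h^T(m)$ if $v=T$, and $n=h^v(h^{T-v}(m)-1)$ otherwise.

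Consequently (1) is satisfiable for some $n>h(B')$ iff, for some such triple, the following can be chosen compatibly with (2) and $L$, so that the records at roots cover $J$:

- a record for each point of $X$ below $m$;
- a path of length $v$ from $S_=$ for the point $n_v$;
- a path of length $T$ from $S_>$ for each child $x\geq m$ of a point below $m$, unless $x=n_v$;
- at most $\#J$ paths from $S_>$, of lengths between 1 and $T$, for further roots.

There are enough roots to carry the last paths. The roots that remain only need $\Phi^t(S_>)\neq\emptyset$ for $t\le T$. This holds because the child $h(m-1)\ge m$ has a path of length $T$, and $S_=\subseteq S_>$.

We guess $m$ and whether $v=T$. We then extend these polynomially many paths simultaneously, storing only their last records and stopping each nondeterministically. Neither $T$ nor $v$ needs to be stored. Savitch's theorem concludes. ∎

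### 3.3 The branching case

**Proposition 9.** *If $F$ is branching, then $\mathrm{Sat}(F)$ is in EXPSPACE.*

*Proof.* Write $h_j(x)=q^{d_j}x+c_j$. Let $d=\max d_j$, let $C$ bound the absolute values of the $c_j$, and let $D=q^d(C+1)+C$. For $t\in\mathbb Z$, put $n_t=\lfloor n/q^t\rfloor$ and define the *window* and the *gap*
$$V_t=[n_t-C,\ n_t+C],\qquad \Gamma_t=(n_t+C,\ n_{t-1}-C).$$

Take $B'=B+O(\#J+1)$ large enough for the requirements below. Values $n<qB'$ are tested directly. Otherwise, let $T\ge1$ be such that $m=n_T\in[B',qB')$. We require that $m-C$ exceed $B$ and all $h_j(x_H)$, and that each gap with $t\le T$ have more than $D+(\#J+1)q^d$ points. The windows and gaps with $t\le T$ then partition $[m-C,\infty)$.

*Gaps.* If $x\in\Gamma_t$, then
$$n_{t-d_j}+C<q^{d_j}(n_t+C+1)-C\le h_j(x)<q^{d_j}(n_{t-1}-C)+C\le n_{t-1-d_j}-C.$$
So $h_j(\Gamma_t)\subseteq\Gamma_{t-d_j}$. Gaps with $t\le0$ lie above $n$, and the others lie below $n$. By (2) and induction, $S_n$ is constant on each $\Gamma_t$, and its value is computed from those on the $d$ preceding gaps.

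*Windows.* If $-C\le z\le C$, then $h_j(n_t+z)=n_{t-d_j}+z'$, where
$$z'=q^{d_j}z+c_j-(n_{t-d_j}\bmod q^{d_j})\in[-D,D].$$
This point lies in $\Gamma_{t-d_j+1}$, $V_{t-d_j}$ or $\Gamma_{t-d_j}$, according as $z'<-C$, $-C\le z'\le C$ or $z'>C$. The offset $z'$ depends only on $z$ and on the base-$q$ digits of $n$ in positions $t-d,\dots,t-1$.

*Roots.* Whether a point $x\geq m-C$ is a root depends only on $x\bmod q^d$. So the roots in $V_t$ are determined by the digits in positions $t,\dots,t+d-1$. Moreover, either no gap contains a root, or every gap contains more than $\#J$ of them. In the latter case, $\#J+1$ roots of a gap produce the same unions of sets $I$ as all its roots do.

*Algorithm.* We guess the digits of $n$, least significant first. At stage $t$ we store:

- the digits in positions $t-d,\dots,t+d-1$ (zero in negative positions);
- the values of $S_n$ on $V_{t'}$ and $\Gamma_{t'}$, for $t-d\le t'\le t$;
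- the family of the unions of sets $I$ obtainable by choosing a record at every root in $[n_t-C,n]$.

At stage 0, the values are $S_>$ above $n$, $S_=$ at $n$, and $\Phi(S_>,\dots,S_>)$ on the rest of $V_0$. The three paragraphs above show how to pass to the next stage, treating the gap before the window.

At some stage $T\geq1$ we stop, and guess $m\in[B',qB')$ agreeing with the stored digits. We compute $S_n(x)$ for $x_H\le x<m-C$ in decreasing order, taking $L$ into account. The children of these points are below $n_{T-d}-C$, so their values are available. Finally we process the remaining roots and check that $J$ is obtainable.

This takes nondeterministic exponential space, which suffices by Savitch's theorem. ∎

### 3.4 Lower bounds

**Proposition 10.** *$\mathrm{Sat}(F)$ is PSPACE-hard for every $F$, and EXPSPACE-hard if $F$ is branching.*

*Proof.* Take $f\in F$, so that $f(x)>x$ for $x\ge1$. Store a configuration of a polynomial-space machine at each index. The machine accepts iff the following schema is satisfiable:
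$$1<\mathsf n\wedge \mathit{act}_1\wedge \mathrm{Init}_1\wedge\bigwedge_{\mathsf i=0}^{\mathsf n-1}\Big(\mathit{act}_{\mathsf i}\Rightarrow \mathrm{Accept}_{\mathsf i}\vee\big(f(\mathsf i)<\mathsf n\wedge \mathit{act}_{f(\mathsf i)}\wedge \mathrm{Step}_{\mathsf i,f(\mathsf i)}\big)\Big).$$

For the second claim we adapt the hardness proof for unary alternating automata [Hol95, JS07]. Let $H$ be a basis. By Lemma 7, $F$ contains non-commuting maps $f,g$. Put
$$u_{-1}=fgfg,\qquad u_0=fggf,\qquad u_1=gfgf.$$
These are distinct words of equal length over $H$, and they have the same slope $\alpha$. Fix $x^*\ge x_H$ greater than all constants of $F$. By Lemma 6, the three words generate a full ternary tree from $x^*$. Its level $t$ lies in $[\alpha^tx^*,2\alpha^tx^*)$, hence entirely below level $t+1$.

View a deterministic machine with space $2^m$ as a cellular automaton on $\mathbb Z/2^m\mathbb Z$, with local rule $\tau$. It accepts iff cell 0 eventually holds a given symbol. Each index carries a flag "active", a parity bit, a cell address $j$ and a symbol $\gamma$. The schema says that $x^*$ is below $\mathsf n$ and active, with address 0 and the accepting symbol. It also says that each active $\mathsf i<\mathsf n$ satisfies one of the following:

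- $u_0(\mathsf i)\ge\mathsf n$, the parity is 0, and $\gamma$ is the initial content of cell $j$;
- for $\epsilon=-1,0,1$, the point $u_\epsilon(\mathsf i)$ is below $\mathsf n$ and active, with the opposite parity and address $j+\epsilon$, and $\gamma$ is the image under $\tau$ of the three symbols.

This schema has polynomial size. In a model, unfolding these conditions from $x^*$ gives a finite tree. Each leaf $x$ satisfies $x<n\le u_0(x)$, so the levels of two leaves differ by at most 1. By the parity bit, they are equal. Hence a node of height $t$ carries the content of its cell at time $t$, and the machine accepts. Conversely, acceptance at time $t$ gives a model with $n=\alpha^{t+1}x^*$. ∎

## 4 Embedding tilings in schemata

We use the following problem: given a finite set of Wang tiles, can some nonempty rectangle be tiled with a white boundary? It is undecidable, by the usual encoding of halting computations [vEB97].

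**Definition 11.** A *rule* over a finite set $H$ of maps consists of:

- a finite set of labels, with one *blank* label and some non-blank *seeds*;
- a finite set $W\subseteq H^*$ containing $\varepsilon$;
- a set of allowed $W$-tuples of labels, including the all-blank tuple.

A *solution* is a labelling $\lambda$ of $\mathbb Z$ with finite support (set of non-blank points), in which a seed occurs and every tuple $(\lambda(w(x)))_{w\in W}$ is allowed.

$H$ is *hard* if from a tile set one can compute a rule over $H$ with two properties. If no rectangle can be tiled, the rule has no solution. Otherwise, it has solutions whose support lies arbitrarily far to the right.

**Lemma 12.** *If a reduction of $H$ is hard, then $H$ is hard. If an index set $F$ is hard, then $\mathrm{Sat}(F)$ is undecidable.*

*Proof.* Let $H'$ result from replacing $g$ by $f^{-1}g$, and take a rule over $H'$. By storing at $x$ the labels $\lambda(w(x))$ for all factors $w$ of words in $W$, we may assume that $W=\{\varepsilon\}\cup H'$. Add a second component $\lambda'$, subject to $\lambda'(f(x))=\lambda(x)$ for all $x$. Then $\lambda(f^{-1}g(x))$ can be read as $\lambda'(g(x))$, which gives a rule over $H$. Both changes preserve the two properties of Definition 11.

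Now take a rule over $F$, and let $K=\max_{w\in W}w(0)$. We write a schema in which the label at $e$ is read as blank unless $e<\mathsf n$. It says that the labels at $0,\dots,K$ are blank, that a seed occurs below $\mathsf n$, and that the tuple at each $\mathsf i<\mathsf n$ is allowed.

A solution with support above $K$ gives a model for large $n$. Conversely, a model gives a solution when extended by blanks outside $[0,n)$, since all tuples at $x<0$ or $x\geq n$ are then blank. ∎

**Lemma 13.** *Let $f,g\in H$ with $|f|\ge2$. Suppose that $g$ is a nonzero translation, or that $f$ and $g$ commute and have independent slopes. Then $H$ is hard.*

*Proof.* We have $fg=g^\mu f$, with $\mu=|f|$ in the first case and $\mu=1$ in the second. In both cases the maps $g^jf^r$ are pairwise distinct.

A non-blank label is a tile or a *wire*, with flags among *left*, *right*, *bottom* and *top*. A wire has a single colour, which serves as its west and east colour, and its only possible flag is *top*. The flagged sides of a tile must be white. Seeds are tiles flagged *left* and *bottom*. At a non-blank point $x$ we require:

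- Unless $x$ is flagged *right*: $g(x)$ is non-blank, is not flagged *left*, has the same *bottom* and *top* flags as $x$, and matches $x$ horizontally.
- Unless $x$ is flagged *top*: $f(x)$ is non-blank, is not flagged *bottom*, and has the same *left* and *right* flags as $x$. It is a wire if $x$ is a wire, and otherwise a tile matching $x$ vertically.
- If $x$ is flagged neither *right* nor *top*: $g^jf(x)$ is a wire for $0<j<\mu$.

Given $x_0$, put $z(r,j)=g^jf^r(x_0)$. Then $g$ sends $z(r,j)$ to $z(r,j+1)$, and $f$ sends it to $z(r+1,\mu j)$.

Let $x_0$ be a seed in a solution. Unless it is flagged *right*, $g(x_0)\ne x_0$, so its orbit under $g$ is infinite. As the support is finite, there is a first $L$ such that $z(0,L)$ is flagged *right*. Likewise there is a first $R$ such that $z(R,0)$ is flagged *top*.

By induction on $r\le R$, the points $z(r,j)$ with $j\le\mu^rL$ are non-blank, only the last is flagged *right*, and the tiles among them are those with $\mu^r\mid j$. Wires transmit colours, so these tiles form a tiled rectangle with a white boundary.

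Conversely, for large $x_0$, any given finite family of points $z(r,j)$ is pairwise distinct and lies far to the right. So a tiled rectangle can be laid out in this way. ∎

Lemmas 12 and 13 give the following.

**Proposition 14.** *$\mathrm{Sat}(F)$ is undecidable in case (c) of Lemma 7, and in case (b) if the two maps commute.*

## 5 Embedding counter machines in schemata

There remains the case of non-commuting maps $f,g\in F$ with independent slopes $a,b$. They may generate a forest, in which case the layout of Section 4 is not available.

### 5.1 Walkers

**Definition 15.** The six *rays* are the sets $\mathbb N\cdot(p,q)$, for $(p,q)$ among
$$(1,1),\ (1,2),\ (1,3),\ (1,5),\ (2,5),\ (3,5).$$
A *walker* is a deterministic finite automaton that starts at the origin of $\mathbb N^2$ and has a halting state. At each step it reads the set of rays containing its position, changes state, and moves one unit right or up.

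**Lemma 16.** *It is undecidable whether a walker halts.*

*Proof.* We simulate a two-counter machine started with empty counters, using Minsky's encoding by exponents [Min67]. Counter values $i,j$ are represented by a position $(m,m)$ with $m=2^i3^j5^k$. The walker first goes to $(1,1)$. It keeps its coordinates modulo 6, which provides the zero tests.

If $p\mid m$ and $p<q$, it multiplies $m$ by $q/p$ by going up to the ray of $(p,q)$ and then right to the diagonal. The factors $2$ and $3$ increment a counter, $5/2$ and $5/3$ decrement one, and $5$ changes neither. ∎

### 5.2 A first, unreliable, simulation

The difference $fg-gf$ is a nonzero integer constant. Exchanging $f$ and $g$ if necessary, we assume that it is positive. Let $C\geq1$ bound the constants of $f$ and $g$. For $w\in\{f,g\}^*$, let $\pi(w)\in\mathbb N^2$ count the occurrences of $f$ and of $g$.

Choose $\rho$ with $2^\rho\geq4C$, and put
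$$u^-=f^\rho gfgf,\qquad u=f^\rho fggf,\qquad u^+=f^\rho fgfg.$$
Define $v^-,v,v^+$ in the same way, with $g^\rho$ in place of $f^\rho$. The differences $fggf-gfgf$ and $fgfg-fggf$ are positive integers. Together with Lemma 6, this gives, for $w\in\{u,v\}$,
$$4C\le w-w^-\le C|w|,\qquad 4C\le w^+-w\le C|w|.\tag{3}$$

The words $u$ and $v$ stand for the moves "right" and "up". The vectors $\pi(u)=(\rho+2,2)$ and $\pi(v)=(2,\rho+2)$ are linearly independent. So a sequence of moves $w_1\cdots w_t$ ends on the ray of $(p,q)$ iff $\pi(w_1\cdots w_t)\in\mathbb N\cdot\pi(u^pv^q)$.

We fix the constants
$$\Lambda=\max(|u|,|v|),\quad B=4C\Lambda,\quad D=\lceil\log_2\Lambda\rceil+2,\quad M=4\Lambda^2D^2.$$
Given $n$, let $\nu$ be the real number $(gf)^{-1}(n)$. Thus "$e<\nu$" is the end test $gf(e)<\mathsf n$. For $Q=(k,l)\in\mathbb N^2$, put $\nu_Q=\nu a^{-k}b^{-l}$.

**Definition 17.** A *trail* for $n$ consists of integers $x_0,\dots,x_T\ge B$ and moves $w_1,\dots,w_T\in\{u,v\}$ such that
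$$gf(x_0)<n\le fg(x_0),\qquad x_{t-1}=w_t(x_t)\quad(1\le t\le T).$$
Its *position* at time $t$ is $P_t=\pi(w_1\cdots w_t)$. For $t<T$, its *window* is the real interval $V_t=(x_t^-,x_t^+]$, where $x_t^\pm=w_{t+1}^\pm(x_{t+1})$. Finally, $c_t$ is the number of $(k,l)\in\mathbb N^2$ such that $(f^kg^l)^{-1}(\nu)\in V_t$.

A trail thus starts near the end of time and runs backwards. The next lemma says that its windows recognize its position approximately.

**Lemma 18.** *Let $t<T$, let $y\in\{f,g\}^*$, and let $Q=\pi(y)$.*

1. *If $|\nu_Q-\nu_{P_t}|\le2C$, then $y^{-1}(\nu)\in V_t$. In particular, $c_t$ counts $P_t$.*
2. *If $y^{-1}(\nu)\in V_t$, then $|\nu_Q-\nu_{P_t}|\le 2C|w_{t+1}|$. Moreover $\nu_Q\ge\nu_{P_t}/2$, and both coordinates of $Q$ are less than $D\max(t,1)$.*

*Proof.* By Lemma 6, the condition on $x_0$ gives $x_0<\nu\le x_0+C$. Since $x_0=w_1\cdots w_t(x_t)$, the same lemma gives
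$$x_t<\nu_{P_t}\le x_t+2C,\qquad \nu_Q-C\le y^{-1}(\nu)\le\nu_Q.\tag{4}$$
Under the hypothesis of 1, we get $y^{-1}(\nu)\in(x_t-3C,\ x_t+4C]$. This interval is contained in $V_t$ by (3).

Under the hypothesis of 2, (3) and (4) give
$$|\nu_Q-\nu_{P_t}|\le C|w_{t+1}|+2C\le2C|w_{t+1}|.$$
This is at most $B/2\le\nu_{P_t}/2$, so $\nu_Q\ge\nu_{P_t}/2$. For $Q=(k,l)$ we deduce $a^kb^l\le2\Lambda^t$. Hence $k,l\le1+t\log_2\Lambda<D\max(t,1)$. ∎

This suggests sensing the ray of $(p,q)$ by asking whether some $(y^j)^{-1}(\nu)$, with $y=u^pv^q$, falls in the current window. As it stands, this test is unreliable. Distinct products $a^kb^l$ can have a ratio arbitrarily close to 1, while the relative width of the window grows as $x_t$ decreases. The walker could therefore see a ray where there is none.

### 5.3 Certifying the position

Call a trail *clean* if $c_t=1$ for all $t<T$. A schema has no direct way to store $c_t$, but it can compute it modulo $M$. This turns out to be enough, because the count cannot jump from 1 to a large value in one step.

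**Lemma 19.** *If $c_t\equiv1\pmod M$ for all $t<T$, then the trail is clean.*

*Proof.* Since $c_t\ge1$, it suffices to prove $c_t\le M$. We proceed by induction on $t$. For $t\le1$, Lemma 18 gives $c_t\le D^2$.

Let $t\ge2$, and suppose that $c_{t-1}=1$ and $c_t>M$. The points $Q$ counted by $c_t$ lie in $[0,Dt)^2$, which splits into $D^2$ squares of side $t$. Their values $\nu_Q$ lie in an interval of length $4C\Lambda$, which splits into $4\Lambda^2$ pieces of length $C/\Lambda$. So two distinct counted points $Q,Q'$ satisfy
$$\|Q-Q'\|_\infty\le t,\qquad|\nu_Q-\nu_{Q'}|\le C/\Lambda .$$

Both coordinates of $P_{t-1}$ are at least $2(t-1)\ge t$. Hence $R=P_{t-1}+Q-Q'$ belongs to $\mathbb N^2$, and it differs from $P_{t-1}$. Furthermore,
$$|\nu_R-\nu_{P_{t-1}}|=\nu_{P_{t-1}}\,\frac{|\nu_Q-\nu_{Q'}|}{\nu_{Q'}}\le\Lambda\nu_{P_t}\cdot\frac{C/\Lambda}{\nu_{P_t}/2}=2C.$$
By Lemma 18, $c_{t-1}$ counts both $R$ and $P_{t-1}$, a contradiction. ∎

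**Lemma 20.** *Consider a clean trail, a time $t\le T-2$ and a nonempty word $y\in\{f,g\}^*$. The number of $j\in\mathbb N$ with $(y^j)^{-1}(\nu)\in V_t$ is 1 if $P_t\in\mathbb N\cdot\pi(y)$, and 0 otherwise.*

*Proof.* If $j\pi(y)=P_t$, then $j$ is counted, by Lemma 18(1). Conversely, let $j$ be counted, and put $Q=j\pi(y)+\pi(w_{t+1})$. Dividing the bound of Lemma 18(2) by $|w_{t+1}|$ gives $|\nu_Q-\nu_{P_{t+1}}|\le2C$. So $c_{t+1}$ counts $Q$. Hence $Q=P_{t+1}$, that is, $j\pi(y)=P_t$. ∎

**Lemma 21.** *Every finite sequence of moves is that of a clean trail, for some $n$.*

*Proof.* Choose $x_T\geq B$, define $x_{t-1}=w_t(x_t)$, and put $n=fg(x_0)$. This is a trail. By Lemma 18, any $Q$ counted by $c_t$ lies in a finite set that does not depend on $x_T$, and it satisfies
$$|\nu_Q/\nu_{P_t}-1|\le2C\Lambda/x_T .$$
The ratio $\nu_Q/\nu_{P_t}$ does not depend on $x_T$ either. As $a$ and $b$ are independent, it differs from 1 unless $Q=P_t$. So the trail is clean when $x_T$ is large. ∎

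### 5.4 A reliable simulation

For $x\ge1$ and a nonempty word $y$, put
$$N^y(x)=\#\{j\in\mathbb N:y^j(x)<\nu\},\qquad N(x)=\#\{(k,l)\in\mathbb N^2:f^kg^l(x)<\nu\}.$$
These numbers vanish if $x\ge\nu$. Otherwise,
$$N^y(x)=1+N^y(y(x)),\qquad N(x)=N^f(x)+N(g(x)).\tag{5}$$
Moreover, $N(x_t^-)-N(x_t^+)=c_t$, and $N^y(x_t^-)-N^y(x_t^+)$ is the number considered in Lemma 20.

Take a walker with initial state $\kappa_0$. Write its transitions as $\delta(\kappa,\Sigma)=(\kappa',w)$, where $\Sigma$ is a set of rays and $w\in\{u,v\}$. Add a new state $\mathit{fin}$ without outgoing transitions. It is entered only from the halting state, by the move $u$, whatever $\Sigma$ is.

**Definition 22.** The schema of the walker has a variable $\mathit{act}$ and a variable $\mathit{st}^\kappa$ for each state $\kappa$. It also has counters $N$ and $N^y$ with values in $\mathbb Z/M\mathbb Z$, where $y$ is $f$ or one of the six words $u^pv^q$. A counter at index $e$ is read as 0 unless $e<\nu$. The schema is the conjunction of the following conditions.

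1. $\neg \mathit{act}_k$ for all $k<B$, and $\bigwedge_{\mathsf i=0}^{\mathsf n-1}\big(\mathit{act}_{\mathsf i}\Rightarrow \mathit{act}_{f(\mathsf i)}\wedge \mathit{act}_{g(\mathsf i)}\big)$.
2. For every $\mathsf i<\mathsf n$ with $\mathit{act}_{\mathsf i}$ and $\mathsf i<\nu$, the equations (5) hold at $\mathsf i$ modulo $M$.
3. For every $\mathsf i<\mathsf n$ and every state $\kappa'$, $\mathit{st}^{\kappa'}_{\mathsf i}$ implies $\mathit{act}_{\mathsf i}$ and one of these alternatives:
   - $\kappa'=\kappa_0$ and $gf(\mathsf i)<\mathsf n\le fg(\mathsf i)$;
   - for some transition $\delta(\kappa,\Sigma)=(\kappa',w)$, we have $w(\mathsf i)<\mathsf n$, $\mathit{st}^\kappa_{w(\mathsf i)}$, and
$$N_{w^-(\mathsf i)}-N_{w^+(\mathsf i)}=1,\qquad \Sigma=\big\{(p,q):N^{u^pv^q}_{w^-(\mathsf i)}\ne N^{u^pv^q}_{w^+(\mathsf i)}\big\}.$$
4. $\bigvee_{\mathsf i=0}^{\mathsf n-1}\mathit{st}^{\mathit{fin}}_{\mathsf i}$.

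This is an $F$-schema, and it is computable from the walker.

**Theorem 23.** *If $F$ contains two non-commuting maps with independent slopes, then $\mathrm{Sat}(F)$ is undecidable.*

*Proof.* By Lemma 16, it suffices to show that the schema is satisfiable iff the walker halts.

Suppose that the walker halts. Take its moves up to the state $\mathit{fin}$, and a clean trail for them (Lemma 21). Make $\mathit{act}$ true exactly from $B$ on, and give the counters their intended values modulo $M$. Make $\mathit{st}^\kappa$ true exactly at the points $x_t$ such that the walker is in state $\kappa$ at time $t$. Conditions 1, 2 and 4 hold. Condition 3 follows from cleanness and Lemma 20, since the last transition does not depend on $\Sigma$.

Conversely, take a model. Let $x<n$ be active, so that $x\ge B$. We claim that the counters read at any point $y(x)$, $y\in\{f,g\}^*$, are correct modulo $M$. If $y(x)\ge\nu$, this holds by the reading convention. If $y(x)<\nu$, then $y(x)<n$, so $y(x)$ is active by condition 1. The claim then follows from condition 2, by downward induction on $y(x)$.

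Start at a point given by condition 4, and apply condition 3 repeatedly. The points increase and stay below $n$, so we eventually meet the first alternative. This yields a trail $x_0,\dots,x_T$ with states $\kappa_0,\dots,\kappa_T=\mathit{fin}$.

By the claim, $c_t\equiv1\pmod M$ for all $t<T$. So the trail is clean, by Lemma 19. By Lemma 20, the set $\Sigma$ used at each time $t\le T-2$ is the true set of rays at the position reached. Therefore $\kappa_0,\dots,\kappa_{T-1}$ is the actual run of the walker. Since $\kappa_T=\mathit{fin}$, the state $\kappa_{T-1}$ is the halting state. ∎

### 5.5 Consequences

*Proof of Theorem 5.* The linear and branching cases are covered by Propositions 8, 9 and 10. In cases (b) and (c) of Lemma 7, $\mathrm{Sat}(F)$ is undecidable by Proposition 14 and Theorem 23. These cases therefore exclude a basis, and every wild set falls under one of them. Hence Lemma 7 also computes the kind of $F$. ∎

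**Corollary 24.** *For every index set $F$, there is a polynomial-time translation from LTL into $F$-schemata that preserves satisfiability and unsatisfiability. Such a translation from $F$-schemata into LTL exists iff $F$ is linear. A computable one exists iff $F$ is not wild.*

*Proof.* LTL satisfiability is PSPACE-complete [SC85], and PSPACE $\ne$ EXPSPACE by the space hierarchy theorem. Apply Theorem 5 and Proposition 10. ∎

## 6 Discussion

When $F$ has several maps, one might object that LTL is the wrong target, and that one should use a temporal logic with one "next" operator per map. The following observation shows that this does not help.

**Proposition 25.** *Let $F$ be an index set of at least two maps with pairwise disjoint ranges. Then the monadic second-order theory of $(\mathbb N,(f)_{f\in F})$, with a name for each number, is decidable.*

*Proof.* Every positive integer has at most one parent, and this parent is smaller. So the structure is a finite or countable disjoint union of full $\#F$-ary trees. The only exception is that, if $f(0)=0$, the $f$-subtree of the root 0 is replaced by a loop.

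Such a structure is interpretable in the full $(\#F+1)$-ary tree, with the extra direction enumerating the roots. The node representing a given number is computable. The result follows from the decidability of the monadic theory of that tree [Rab69]. ∎

Compare $F_1=\{2x,4x+1\}$ with $F_2=\{2x,6x+1\}$. Each defines infinitely many full binary trees, together with one component having a loop at 0. The two infinite structures are thus isomorphic. Yet $\mathrm{Sat}(F_1)$ is EXPSPACE-complete and $\mathrm{Sat}(F_2)$ is undecidable. In particular, $F_2$-schemata have no computable translation into the monadic logic of their own time structure, nor into any temporal logic effectively contained in it.

The individual instances are not the source of the difficulty. Section 3.1 uses only the disjointness of the ranges. So, for a fixed $F_2$-schema, the $n$-th instance is decided with $O(n)$ applications of $\Phi$. What differs between $F_1$ and $F_2$ is the boundary. For $F_1$, it is described by a finite amount of information for each digit of $n$. For $F_2$, it reveals two independent coordinates.

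## 7 Conclusion and future work

For non-nested affine schemata with end tests, the polynomial equivalence with LTL holds exactly when all steps are iterates of a single integer affine map. A basis with several maps raises the complexity to EXPSPACE. In every other case satisfiability is undecidable, even when infinite time is a forest with a decidable monadic theory.

*Future work.* Three restrictions remain. First, our lower bounds use end tests, and we do not classify schemata without them. Second, the index $\mathsf i$ itself is always available, and $\mathsf n$ does not occur in the indices inside iterations. Lifting either of these conditions gives different structures, which our proofs do not cover. Third, the complexity of infinite time is not determined here for maps with overlapping ranges and independent slopes, such as $\{2x,3x+1\}$.
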